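# Fixed Dithers Across Market Equilibria: Sharp Ripple Bounds for Extremum Seeking and Applications to Demand Response

Claude

*Autonomous unpublished manuscript*

***Abstract*—In extremum seeking resource allocation, the dither signals that identify unknown consumption functions also disturb the balance between supply and demand. With a common sinusoid of amplitude $a$, this ripple can grow linearly in the number $N$ of consumers. This paper determines how far it can be reduced at the steady states of the averaged system. Consumption functions are convex, monotone and 1-Lipschitz, discomfort costs are strongly convex, and prices vary by a factor $\kappa$. The dithers may be designed with full knowledge of the market, but must stay fixed on each of $K$ price bands. Let $L=\ln(2+\min\{N,\ln\kappa\}/K)$. Among dithers bounded by $a$ whose mean absolute value is at least a fixed fraction of $a$, the optimal worst-case peak ripple has order $aL$, and one sinusoidal frequency attains it. The optimal root-mean-square ripple has order $a\sqrt L$. For continuously differentiable consumption functions and at most $m$ sinusoidal frequencies, it has order $aL/\sqrt{\min\{m,L\}}$ to first order in $a$. The lower bounds assume $\min\{N,\ln\kappa\}/K\ge70$, and the upper bounds are existence results.**

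## I. INTRODUCTION

### A. Motivation

Ma, Hu and Spanos [1] use extremum seeking control (ESC) to allocate a resource when the map from each consumer's setting to its consumption is unknown. Every consumer adds the same dither $a\sin\omega t$ to its setting and demodulates its own meter reading. A tradeoff parameter then selects one of a family of market equilibria. Because the unknown maps appear in the balancing constraint, the dither produces a lasting mismatch between supply and demand. The simulations in [1] show fluctuations within $\pm6\%$, and that paper asks how the dither frequencies affect them.

Dithers in opposite phase can offset each other at one equilibrium. The difficulty is that the consumers move when the price changes, and the cancellation can be lost. We therefore ask how small the ripple can be when one choice of dithers must serve a whole band of prices.

For the model described in the abstract, the best achievable worst-case orders are as follows.

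| Dithers allowed | Measure | Optimal order | Attained by |
|---|---|---|---|
| Arbitrary waveforms | Peak | $aL$ | One sinusoid, with phases |
| Arbitrary waveforms | RMS | $a\sqrt L$ | $O(L)$ square waves |
| Sinusoids with $m$ frequencies | RMS, first order in $a$ | $aL/\sqrt{\min\{m,L\}}$ | Phases $0$ and $\pi$ |

The first two rows hold at every amplitude, with all nonlinear effects included. For one band and an unrestricted price range, the ripple of [1] can thus be improved from order $aN$ to order $a\ln N$, and no further. Additional frequencies do not improve the order of the peak. They improve the root-mean-square (RMS) value until about $L$ of them are in use. For a fixed price ratio $\kappa$, all three bounds stay bounded as $N$ grows.

### B. Related Works

The averaging analysis of ESC is developed in [2], [3], and zeroth-order methods for demand response are studied in [4]. The closest control work is that of Haring, Fossøy, Silva and Pavlov [5]. They observe that the fluctuations of many ESC loops add up, and they largely cancel them with a central coordinator that constructs the dithers during operation. We instead bound what is possible when the dithers change only between price bands, and we give matching lower bounds.

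Our tools come from discrepancy theory; see [6]. If the response is linearized and only the phases $0$ and $\pi$ of one sinusoid are allowed, the problem becomes that of balancing monotone sequences with signs. This is closely related to the discrepancy of permutations [7]. For a fixed number of permutations, the upper bound $O(\log n)$ is due to Bohus [8], and Newman and Nikolov [9] proved a matching lower bound for three permutations. Franks [10] simplified their proof and obtained an $\Omega(\sqrt{\log n})$ bound for a mean-square variant. Discrepancy with complex weights is studied in [11].

Those results concern scalar weights. They do not cover the harmonics that a nonlinear load generates, or the freedom to choose frequencies and waveforms. Our upper bounds use the partial coloring method of Gluskin and Giannopoulos [12], [13], with dyadic chaining as in [14] and bit-by-bit rounding as in [15]. Our lower bounds adapt the tree arguments used for Haar-type matrices in [16], [17]. One step shows that four permutations can have discrepancy $\Omega(\log n)$ even with complex unit weights.

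### C. Organization

Section II gives the preliminaries. Section III formulates the problem and proves the bounds. Section IV applies them to heating, ventilation and air conditioning (HVAC) systems, and Section V concludes.

## II. PRELIMINARIES

An overline denotes the long-run time average, and $\operatorname{rms}(e)=(\overline{e^2})^{1/2}$. We write $y^\pm=\max\{\pm y,0\}$, and $\|\cdot\|$ is the Euclidean norm. The letter $C$ denotes a positive absolute constant that may change from line to line.

*Definition 1:* Let $a>0$ and $\theta\in(0,1]$. A signal $d(t)=(d_1(t),\dots,d_N(t))$ is an *$(a,\theta)$-dither* if $\overline{F(d)}$ exists for every continuous $F$ and, for every $i$,
$$|d_i(t)|\le a,\qquad \overline{d_i}=0,\qquad \overline{|d_i|}\ge\theta a .$$

The last condition ensures that every consumer keeps probing. Sinusoids of amplitude $a$ have $\theta=2/\pi$, and square waves have $\theta=1$.

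We use Šidák's inequality [18]: if $Z$ is a standard Gaussian vector, the probability that it lies in an intersection of slabs $\{|y_\alpha^{\mathsf T}Z|\le\gamma_\alpha\}$ is at least the product of the individual probabilities. The following form of partial coloring is standard [12], [13].

*Lemma 1:* There is an absolute constant $\epsilon_0>0$ with the following property. Let $y_\alpha\in\mathbb R^n$ and $\gamma_\alpha>0$ be countable families, and put $r_\alpha=\|y_\alpha\|/\gamma_\alpha$. If
$$\sum_\alpha\min\{r_\alpha,r_\alpha^4\}\le\epsilon_0n,$$
then some $\chi\in\{-1,0,1\}^n$ has more than $n/10$ nonzero entries and satisfies $|y_\alpha^{\mathsf T}\chi|\le2\gamma_\alpha$ for all $\alpha$.

*Proof:* A scalar standard Gaussian satisfies $-\ln\mathbb P(r|Z|\le1)\le C\min\{r,r^4\}$. By Šidák's inequality, the intersection $B$ of the slabs has Gaussian measure at least $e^{-n/8}$ when $\epsilon_0$ is small.

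Since $B$ is symmetric, a translation by $u$ reduces its measure by a factor of at most $e^{\|u\|^2/2}$. Each set $B+\sigma/2$ with $\sigma\in\{\pm1\}^n$ therefore has measure at least $e^{-n/4}$. Hence some point lies in at least $2^ne^{-n/4}$ of these sets.

By Hoeffding's inequality, a Hamming ball of radius $n/10$ has at most $2^ne^{-0.32n}$ points. Thus two of the corresponding vectors $\sigma,\sigma'$ differ in more than $n/10$ entries. Take $\chi=(\sigma-\sigma')/2\in2B$. ∎

## III. MAIN RESULTS

### A. Problem Formulation

The allocation problem of [1] is
$$
\begin{aligned}
\text{(P)}\quad\text{minimize}\quad&\tau\sum_{i=1}^Nc_i(x_i)+(1-\tau)w(q)\\
\text{subject to}\quad&\sum_{i=1}^Nf_i(x_i)=q,\qquad x_i\in X_i .
\end{aligned}
$$
Here $x_i$, $c_i$ and $f_i$ are the setting, discomfort cost and consumption of consumer $i$. The supply $q$ has cost $w(q)$, and $\tau\in(0,1)$. We call these data a *market*.

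*Assumption 1:* Each $X_i$ is a compact interval, and each $c_i$ is continuously differentiable and strongly convex. Each $f_i$ is convex with slopes in $[-1,0]$ on the $a$-neighborhood of $X_i$. The function $w$ is convex with $w'>0$.

Each consumer demodulates its consumption with its own dither. Its averaged gradient estimate is
$$\xi_i(x)=\overline{d_i\,f_i(x+d_i)}\,\big/\,\overline{d_i^2}.\tag{1}$$
For a sinusoid this is the estimate of [1], whatever the frequency and phase.

The numerator in (1) equals $\overline{d_i(f_i(x+d_i)-f_i(x))}$. Consequently $\xi_i$ is continuous and nondecreasing, and it lies between the smallest and largest slopes of $f_i$.

Let $\lambda$ be the multiplier of the balancing constraint, and call $p=\lambda/\tau$ the *price*. At a steady state of the averaged primal-dual system of [1], the setting $x_i(p)$ is the unique solution in $X_i$ of
$$\big(c_i'(x)+p\,\xi_i(x)\big)(y-x)\ge0\quad\text{for all }y\in X_i.\tag{2}$$
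The supply is $q(p)=\sum_i\overline{f_i(x_i(p)+d_i)}$, and $\lambda=(1-\tau)w'(q)$. Every $p>0$ occurs, namely for $\tau=w'(q(p))/(p+w'(q(p)))$. The *ripple* at this steady state is
$$e_p(t)=\sum_{i=1}^Nf_i\big(x_i(p)+d_i(t)\big)-q(p).\tag{3}$$

If all slopes lie in $[-1,-1/2]$, the common dither $a\sin\omega t$ gives $\sup_t|e_p(t)|\ge aN/2$. This follows by comparing the two extremes of the sinusoid.

We normalize the price range to $[1,\kappa]$, where $\kappa>1$. A *$K$-band plan* partitions this range into at most $K$ intervals and assigns one dither to each. Both the intervals and the dithers may depend on the whole market. Put
$$n_*=\frac{\min\{N,\ln\kappa\}}K,\qquad L=\ln(2+n_*).$$

*Lemma 2:* Fix a dither and write $\xi_i[p]=\xi_i(x_i(p))$. For $p<p'$,
$$x_i(p)\le x_i(p'),\qquad 0\le\xi_i[p']-\xi_i[p]\le\min\{1,\ln(p'/p)\}.\tag{4}$$
The same holds with $f_i'$ in place of $\xi_i$ if $f_i$ is continuously differentiable.

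*Proof:* Write $x,x'$ for the two settings and $\xi,\xi'$ for the two estimates. Suppose $x\ne x'$. Adding the two inequalities (2) and using strong convexity gives
$$(p\xi-p'\xi')(x'-x)>0 .$$
If $x'<x$, then $\xi'\le\xi\le0$, so $p'\xi'\le p\xi$, a contradiction. Hence $x'>x$ and $p'\xi'<p\xi$. Since $\xi\ge-1$, we obtain $0\le\xi'-\xi\le1-p/p'$, which proves (4). ∎

### B. Balancing Over a Band of Prices

All three upper bounds follow from one lemma. It balances functions of price and time simultaneously.

*Lemma 3:* Let $\zeta_1,\dots,\zeta_N:[1,\kappa]\to\mathbb R$ satisfy, for $p<p'$,
$$0\le\zeta_i(p')-\zeta_i(p)\le\min\big\{1,\,2\sqrt{\ln(p'/p)}\big\}.\tag{5}$$
Then $[1,\kappa]$ can be divided into $K$ bands with the following property.

Let $v_i(p,t)$ be 1-Lipschitz in $t\in[0,1]$, with $v_i(p,0)=0$. Suppose that for $p<p'$ the total variation of $v_i(p',\cdot)-v_i(p,\cdot)$ is at most $\zeta_i(p')-\zeta_i(p)$. Then, for each band, there are signs $\chi_i\in\{\pm1\}$ and a partition of the consumers into at most $CL$ classes such that every class $S$ satisfies
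$$\Big|\sum_{i\in S}\chi_iv_i(p,t)\Big|\le C\tag{6}$$
for all $p$ in the band and all $t\in[0,1]$.

*Proof:* The function $N^{-1}\sum_i\zeta_i(p)+\ln p/\ln\kappa$ is continuous and strictly increasing, with total increase at most 2. Choose the bands so that it increases equally on each. On a band $[p_0,p_1]$ we then have
$$\sum_i\big(\zeta_i(p_1)-\zeta_i(p_0)\big)\le\frac{2N}K,\qquad \ln\frac{p_1}{p_0}\le W:=\frac{2\ln\kappa}K .$$

Fix a set $U$ of $n$ consumers. We first sign more than a tenth of them. Put
$$V=\min\{n,2N/K\},\qquad\nu=\min\{1,W/n\}^{1/24},\qquad\epsilon=\sqrt{V\nu/n}.$$
Reparametrize the band by $s\in[0,1]$, with $s$ proportional to
$$\frac1V\sum_{i\in U}\big(\zeta_i(p)-\zeta_i(p_0)\big)+\frac1W\ln\frac p{p_0}.$$
This expression is at most 2. Over an $s$-interval of length $2^{-l}$, the sum $\sum_{i\in U}\zeta_i$ therefore increases by at most $2V2^{-l}$. By (5), each $\zeta_i$ increases by at most $3\sqrt{W2^{-l}}$.

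Let $I=[s,s']$ and $J=[t,t']$ be dyadic intervals of lengths $2^{-l}$ and $2^{-j}$, where $l,j\ge0$. Define $y_{I,J}\in\mathbb R^U$ by its entries
$$v_i(s',t')-v_i(s',t)-v_i(s,t')+v_i(s,t).$$
The hypotheses give
$$\|y_{I,J}\|_\infty\le\min\big\{2^{1-j},\,3\sqrt{W2^{-l}}\big\},\qquad\sum_J\|y_{I,J}\|_1\le2V2^{-l},$$
where the sum is over all $J$ of length $2^{-j}$.

Put $k=l+j-\log_2n$ and $h=|k|+j$. The geometric mean of the two entry bounds, with weights $11/12$ and $1/12$, is at most
$$3\,(W/n)^{1/24}\,2^{-j+(3j-k)/24}.$$
Together with the first entry bound, this gives $\|y_{I,J}\|_\infty\le3\nu2^{-j+h/8}$. Since $2^{l+j}=n2^k$, every $I$ satisfies
$$\sum_J\|y_{I,J}\|^2\le6\epsilon^2\,2^{-k+h/8}.\tag{7}$$

Give these vectors the threshold $\gamma_{l,j}=A\epsilon2^{-h/8}$, where $A\ge1$ is a constant to be chosen. If $k\le0$, then (7) and the Cauchy–Schwarz inequality give
$$\sum_{I,J}\frac{\|y_{I,J}\|}{\gamma_{l,j}}\le\frac{\sqrt6\,n}A\,2^{-5h/16}.$$
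If $k>0$, then squaring (7) gives
$$\sum_{I,J}\frac{\|y_{I,J}\|^4}{\gamma_{l,j}^4}\le\frac{36\,n}{A^4}\,2^{-h/4}.$$
Summed over all $l$ and $j$, these contributions are at most $Cn/A$.

We also constrain the values at $s=0$. Let $y_J$ have entries $v_i(0,t')-v_i(0,t)$, so that $\|y_J\|\le\sqrt n\,2^{-j}$. Give it the threshold $\gamma_j=An^{-1/4}2^{-j/8}$. Then
$$\sum_J\frac{\|y_J\|}{\gamma_j}\le\frac{n^{3/4}2^{j/8}}A,\qquad\sum_J\frac{\|y_J\|^4}{\gamma_j^4}\le\frac{n^32^{-5j/2}}{A^4}.$$
Use the first bound when $2^j\le n$ and the second otherwise. The total is again at most $Cn/A$.

For a sufficiently large absolute constant $A$, Lemma 1 gives a partial signing $\chi$ of $U$. By the binary expansions of $s$ and $t$ and by continuity, the vector $(v_i(s,t))_{i\in U}$ is a sum of at most one $y_J$ for each $j$ and at most one $y_{I,J}$ for each pair $(l,j)$. Therefore
$$
\Big|\sum_{i\in U}\chi_iv_i(s,t)\Big|\le2\sum_j\gamma_j+2\sum_{l,j}\gamma_{l,j}
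\le C\big(n^{-1/4}+\epsilon\big)\le C\min\Big\{1,\frac{2+n_*}n\Big\}^{1/48}.\tag{8}
$$

Start with all consumers, and repeat this step on those that remain unsigned. Their number falls by a factor of at least $10/9$ in each round. The errors (8) of the rounds with $n>2+n_*$ have a bounded sum, so the consumers signed in those rounds form one class. At most $CL$ rounds remain, and each supplies one further class. ∎

### C. Construction of the Test Markets

The lower bounds share one construction. Assume $n_*\ge70$, and let
$$D=\lfloor\log_3(n_*/23)\rfloor,$$
so that $D\ge1$ and $D\ge L/C$.

Take a complete ternary tree with leaves $0,\dots,3^D-1$, numbered from left to right. Place one consumer at each internal node. The leaves below child $k\in\{1,2,3\}$ of node $i$ form an interval $[\beta_k(i),\beta_{k+1}(i))$. For integers $-1\le b\le3^D$, define
$$P_k(b)=\{i:\beta_k(i)\le b\},\qquad k=1,\dots,4 .$$
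Each $P_k(b)$ increases with $b$ from the empty set to the set of all internal nodes. For a leaf $b$ and $k\le3$, the set
$$Q_k(b)=P_k(b)\setminus P_{k+1}(b)\tag{9}$$
consists of the nodes at which the path to $b$ takes child $k$.

The consumers of the tree move through the settings $0,1,\dots,8$, called *stations*, in eight sweeps. For $r=1,\dots,8$, configuration $(r,b)$ places the consumers in $P_{\lceil r/2\rceil}(b)$ at station $r$ and the rest at station $r-1$. In the lexicographic order of $(r,b)$, no consumer ever moves backward.

Use $K$ disjoint copies of the tree, and let them perform their sweeps one after another. A copy waits at station 0 before its turn and at station 8 afterward. Spare consumers stay at station 0. This uses at most $K3^D\le N$ tree consumers and at most $16K3^D$ configurations.

Number the configurations $\ell=0,1,\dots$, and give configuration $\ell$ the *test price* $p_\ell=4^\ell$. Since $16\ln4<23$, all test prices lie in $[1,\kappa]$.

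*Lemma 4:* Let $X_i=[-1,9]$ and $0<\delta<1/2$. There are smooth strongly convex costs $c_i$ with the following property. If $\xi_i$ is continuous and nondecreasing with values in $[-1,-1/2]$, then $x_i(p_\ell)$ is within $\delta$ of its station in configuration $\ell$, for every $\ell$.

*Proof:* The stations of consumer $i$ are nondecreasing in $\ell$. We can therefore choose disjoint closed intervals $I_{i,0}<I_{i,1}<\cdots$, with each $I_{i,\ell}$ within $\delta$ of the corresponding station.

The intervals $[p_\ell/2,p_\ell]$ are also disjoint and increasing. Choose $c_i'$ smooth, with positive derivative, so that it maps $I_{i,\ell}$ onto $[p_\ell/2,p_\ell]$ for every $\ell$. Then $c_i'+p_\ell\xi_i$ has a zero in $I_{i,\ell}$, and this zero is the solution of (2). ∎

A $K$-band plan has at most $K-1$ boundaries between bands. Hence **all test prices of some copy lie in a single band**. In the lower-bound proofs we work with that copy. During its turn the dither is fixed, and every other consumer stays near one station.

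### D. Peak Ripple

*Theorem 1:* Fix $a>0$.

1. For every market satisfying Assumption 1 and every $\omega>0$, there is a $K$-band plan with dithers $d_i(t)=a\sin(\omega t+\phi_i)$ such that
$$|e_p(t)|\le CaL\qquad\text{for all }p\in[1,\kappa]\text{ and all }t .$$
2. Let $n_*\ge70$ and $\theta\in(0,1]$. There is a smooth market satisfying Assumption 1 in which every $K$-band plan of $(a,\theta)$-dithers satisfies, at every time $t$,
$$\sup_{p\in[1,\kappa]}|e_p(t)|\ge\theta aL/C .$$

*Proof:* We begin with part 1 and rescale time so that $\omega=1$. The settings $x_i(p)$ do not depend on the phases. Define
$$u_i(p,t)=\frac{f_i(x_i(p)+a\sin t)}a,\qquad\zeta_i(p)=\frac12\int_{-1}^1f_i'(x_i(p)+ay)\,dy .$$
For $p<p'$, let
$$\Delta(y)=f_i'(x_i(p')+ay)-f_i'(x_i(p)+ay).$$
By convexity and Lemma 2, $0\le\Delta\le1$. Integrating (1) by parts and using (4), we obtain
$$\frac2\pi\int_{-1}^1\Delta(y)\sqrt{1-y^2}\,dy=\xi_i[p']-\xi_i[p]\le\ln(p'/p).$$
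The Cauchy–Schwarz inequality and $\Delta^2\le\Delta$ give
$$\Big(\int_{-1}^1\Delta\,dy\Big)^2\le\frac{\pi^2}2\ln(p'/p).$$
Thus (5) holds. Choose the bands from Lemma 3 and fix one of them.

Each $u_i$ is 1-Lipschitz in $t$. The total variation of $u_i(p',\cdot)-u_i(p,\cdot)$ over one period is
$$2\int_{-1}^1\Delta\,dy=4\big(\zeta_i(p')-\zeta_i(p)\big).\tag{10}$$

We now choose the phases one binary digit at a time. Let $A_j$ average a $2\pi$-periodic function over all shifts by multiples of $2\pi2^{-j}$. For $j\ge1$, put $B_j=A_{j-1}-A_j$ and $H_j=2\pi2^{1-j}$. Then
$$B_ju(t)=\tfrac12\big(A_{j-1}u(t)-A_{j-1}u(t+H_j/2)\big).$$
The function $B_ju$ has period $H_j$ and changes sign under a shift by $H_j/2$. The operator $B_j$ increases neither the Lipschitz constant nor the total variation over $[0,2\pi]$.

Choose $M\ge1$ with $2^M\ge N$, and write
$$\phi_i=\sum_{j=1}^Mb_{ij}H_j/2,\qquad b_{ij}\in\{0,1\}.$$
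The function $B_ju_i(p,t+\phi_i)$ does not depend on the digits before $b_{ij}$, and changing $b_{ij}$ reverses its sign. We select the digits in the order $j=M,\dots,1$.

At step $j$, let $\psi_i=\sum_{j'>j}b_{ij'}H_{j'}/2$ and
$$v_i(p,t)=\frac{B_ju_i(p,\psi_i+H_jt)-B_ju_i(p,\psi_i)}{H_j}.$$
These functions are 1-Lipschitz in $t$. By (10) and periodicity, the variation of $v_i(p',\cdot)-v_i(p,\cdot)$ is at most $(2/\pi)(\zeta_i(p')-\zeta_i(p))$. Apply Lemma 3 and choose $b_{ij}$ so that $(-1)^{b_{ij}}=\chi_i$.

Summing (6) over the classes shows that
$$F_j(p,t)=\sum_iB_ju_i(p,t+\phi_i)$$
satisfies $|F_j(p,t)-F_j(p,0)|\le CH_jL$ for all $t$. Because $F_j$ changes sign under a shift by $H_j/2$, it follows that $|F_j|\le CH_jL$.

Finally, $u_i=\sum_{j=1}^MB_ju_i+A_Mu_i$, and $A_Mu_i$ is within $2\pi2^{-M}$ of the mean of $u_i$. Therefore
$$|e_p(t)|\le a\Big(CL\sum_{j=1}^MH_j+2\pi N2^{-M}\Big)\le CaL .$$

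For part 2, it suffices to treat $a=1$. The general case follows by replacing $f_i(x)$ and $c_i(x)$ with $af_i(x/a)$ and $ac_i(x/a)$ and scaling $X_i$.

Let
$$f^0(x)=10-x+\frac18\sum_{k=1}^4(x-2k+1)^+ .$$
This convex function has slopes in $[-1,-1/2]$ and a corner at each odd station. Give every consumer the same smooth convolution of $f^0$ with a probability density supported in $[-\delta,\delta]$. Use the costs of Lemma 4, with $4N\delta\le\theta/400$, and any smooth admissible $w$.

Fix a plan and select the copy described after Lemma 4. Let $E_{r,b}(t)$ be the ripple obtained by using $f^0$ and placing all consumers exactly at their stations in configuration $(r,b)$. It differs from the true ripple at the corresponding test price by at most $4N\delta$.

Put $\mu_i=\overline{d_i^+}=\overline{d_i^-}\ge\theta/2$. Within distance 1 of an even station, $f^0$ is affine. Within distance 1 of an odd station, it is affine plus one corner of size $1/8$. Subtracting the first configuration of a sweep therefore gives
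$$
\begin{aligned}
E_{2k-1,b}-E_{2k-1,-1}&=\frac18\sum_{i\in P_k(b)}(d_i^+-\mu_i),\\
E_{2k,b}-E_{2k,-1}&=\frac18\sum_{i\in P_k(b)}(\mu_i-d_i^-).
\end{aligned}\tag{11}
$$

Fix $t$ and let $R=\max_{r,b}|E_{r,b}(t)|$. By (9) and (11), for either choice of sign,
$$\Big|\sum_{i\in Q_k(b)}\big(\mu_i-d_i^\pm(t)\big)\Big|\le32R .$$
Descend the tree from its root. At node $i$, take child 1 if $d_i(t)\le0$, and take child 2 otherwise. For the resulting leaf $b$, we have $d_i^+(t)=0$ on $Q_1(b)$ and $d_i^-(t)=0$ on $Q_2(b)$. These two sets contain all $D$ nodes of the path, so
$$64R\ge\sum_{i\in Q_1(b)\cup Q_2(b)}\mu_i\ge\theta D/2 .$$
The true ripple thus reaches $\theta D/128-\theta/400\ge\theta L/C$ in absolute value at some test price. ∎

*Remark 1:* The nonlinearity is what makes the lower bound independent of the waveform. A consumer at a corner deviates from its mean consumption even when its dither is momentarily zero. Adjusting the supply does not help either: any other constant in place of $q(p)$ reduces the peak over time by at most a factor of two.

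### E. RMS Ripple and the Number of Frequencies

*Theorem 2:* Fix $a>0$.

1. For every market satisfying Assumption 1, there is a $K$-band plan of square waves of amplitude $a$, with at most $CL$ frequencies, such that for all $p\in[1,\kappa]$,
$$\operatorname{rms}(e_p)\le Ca\sqrt L,\qquad\sup_t|e_p(t)|\le CaL .$$
2. In the market of Theorem 1, part 2, every $K$-band plan of $(a,\theta)$-dithers satisfies
$$\sup_{p\in[1,\kappa]}\operatorname{rms}(e_p)\ge\theta a\sqrt L/C .$$

*Proof:* For a square wave, $\xi_i(x)=(f_i(x+a)-f_i(x-a))/(2a)$, and the ripple is exactly
$$e_p(t)=\sum_i\xi_i[p]\,d_i(t).$$
By Lemma 2, we may apply Lemma 3 with $\zeta_i(p)=\xi_i[p]$ and $v_i(p,t)=t\,\xi_i[p]$. Give consumer $i$ in class $j$ the dither $a\chi_i\sigma(2^jt)$, where $\sigma$ is the square wave with values $\pm1$ and period 1. These waveforms are orthonormal for different $j$. There are at most $CL$ of them, and by (6) each appears in $e_p$ with coefficient at most $Ca$ in absolute value. This proves part 1.

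For part 2, take $a=1$ and put $R=\max_{r,b}\operatorname{rms}(E_{r,b})$. Adding the two identities (11) gives
$$\operatorname{rms}\Big(\sum_{i\in P_k(b)}d_i\Big)\le32R .$$
Hence $Y_b=\sum_{i\in Q_1(b)}d_i-\sum_{i\in Q_2(b)}d_i$ has RMS value at most $128R$.

Choose the leaf $b$ uniformly at random. Given the path to a node, the coefficient of that node in $Y_b$ is uniform on $\{1,-1,0\}$. All cross terms therefore vanish in expectation, and
$$\mathbb E_b\,\overline{Y_b^2}=\frac23\,\mathbb E_b\sum_{i\text{ on the path}}\overline{d_i^2}\ge\frac23D\theta^2.\tag{12}$$
Thus $R\ge\theta\sqrt D/157$. Subtracting the approximation error $\theta/400$ completes the proof. ∎

We next determine how many sinusoidal frequencies are needed to obtain this RMS gain. Suppose that the $f_i$ are continuously differentiable and that $d_i(t)=a\sin(\omega_it+\phi_i)$ with $\omega_i>0$.

Let $x_i^*(p)$ solve (2) with $f_i'$ in place of $\xi_i$, and put $g_i(p)=f_i'(x_i^*(p))$. As $a\to0$, we have $\xi_i\to f_i'$ uniformly and $x_i(p)\to x_i^*(p)$. Hence
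$$\rho(p):=\lim_{a\to0}\frac{\operatorname{rms}(e_p)}a=\Bigg(\frac12\sum_\omega\Big|\sum_{i:\,\omega_i=\omega}g_i(p)e^{\mathrm i\phi_i}\Big|^2\Bigg)^{1/2}.\tag{13}$$

*Theorem 3:* Let $m\ge1$, and consider sinusoidal $K$-band plans with at most $m$ distinct frequencies in each band.

1. Every market satisfying Assumption 1 with continuously differentiable $f_i$ admits such a plan with
$$\sup_{p\in[1,\kappa]}\rho(p)\le\frac{CL}{\sqrt{\min\{m,L\}}}.$$
2. If $n_*\ge70$, there is a smooth market satisfying Assumption 1, with identical quadratic $f_i$, in which every such plan has
$$\sup_{p\in[1,\kappa]}\rho(p)\ge\frac L{C\sqrt{\min\{m,L\}}}.$$

*Proof:* Apply Lemma 3 with $\zeta_i=g_i$ and $v_i(p,t)=t\,g_i(p)$. Realize the signs by the phases $0$ and $\pi$, and distribute the classes as evenly as possible among the $m$ frequencies. At most $\min\{m,CL\}$ frequencies are used, and each receives at most $\lceil CL/m\rceil$ classes. By (6) and (13),
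$$\rho(p)^2\le C\min\{m,L\}\,(1+L/m)^2\le C\,(L+L^2/m),$$
which proves part 1.

For part 2, let all consumers have the same quadratic consumption function, with
$$f_i'(x)=-\frac34+\frac{x-4}{32}.$$
Use the costs of Lemma 4 with $N\delta\le10^{-3}$. Fix a plan and select the copy as before.

Associate with consumer $i$ the unit vector $z_i\in\mathbb C^m$ whose only nonzero entry is $e^{\mathrm i\phi_i}$, in the coordinate of its frequency. Write $Z(S)=\sum_{i\in S}z_i$, and put $R=\sqrt2\sup_p\rho(p)+N\delta$. Moving forward by one station changes the slope by $1/32$. Comparing two configurations of a sweep and using (13) gives
$$\|Z(P_k(b))\|\le64R,\qquad\|Z(Q_k(b))\|\le128R.\tag{14}$$

Descend the tree, choosing at node $i$ a child $k\in\{1,2,3\}$ for which $\cos(\phi_i-2\pi k/3)\ge1/2$. Such a child always exists. For the resulting leaf $b$,
$$\frac D2\le\sum_{k=1}^3\operatorname{Re}\Big(e^{-2\pi\mathrm ik/3}\,\mathbf 1^{\mathsf T}Z(Q_k(b))\Big)\le\sqrt m\sum_{k=1}^3\|Z(Q_k(b))\|.\tag{15}$$
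Thus $R\ge D/(768\sqrt m)$.

For a uniformly random leaf, the calculation in (12) gives
$$\mathbb E_b\|Z(Q_1(b))-Z(Q_2(b))\|^2=2D/3 .$$
By (14), this implies $R\ge\sqrt{2D/3}/256$. In particular $R\ge2N\delta$, so
$$\sup_p\rho(p)\ge\frac R{2\sqrt2}\ge\frac1C\max\Big\{\frac L{\sqrt m},\sqrt L\Big\}.\qquad∎$$

The same argument gives a statement about permutations alone.

*Corollary 1:* Let $n=(3^D-1)/2$. There are four orderings of $n$ elements such that, for any complex weights of modulus one, some prefix of one ordering has a sum of modulus at least $\frac1{12}\log_3(2n+1)$.

*Proof:* Order the internal nodes by each of $\beta_1,\dots,\beta_4$, breaking ties arbitrarily. Each $Q_k(b)$ is a difference of two prefixes. Apply (15) with $m=1$. ∎

By the upper bound in [8], the order $\log n$ is optimal.

## IV. APPLICATIONS TO DEMAND RESPONSE WITH DISTRIBUTED HVAC SYSTEMS

The HVAC example in [1] has quadratic discomfort costs, temperature settings $T_i\in[24,26]$, amplitude $a=0.1$, and consumption
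$$f_i(T_i)=\varphi_i(30-T_i)^2 .$$
Put $y_i=30-T_i\in[4,6]$. With the common dither,
$$\frac{\sup_t|e_p(t)|}{q(p)}\ge\frac{2a\sum_i\varphi_iy_i}{\sum_i\varphi_i(y_i^2+a^2/2)}>3.3\% .$$
This relative mismatch persists at every equilibrium, however many consumers take part.

The slopes are at most $12.2\max_i\varphi_i$ in magnitude. Dividing the consumption functions by this number gives Assumption 1 and leaves price ratios unchanged. Since $q(p)\ge16\sum_i\varphi_i$, Theorem 1 with $K=1$ gives one set of phases for which
$$\frac{\sup_t|e_p(t)|}{q(p)}\le Ca\,\frac{\max_i\varphi_i}{\sum_i\varphi_i}\,\ln\big(2+\min\{N,\ln\kappa\}\big)$$
throughout the price range. For appliances of comparable size, the relative mismatch is $O(\ln N/N)$ uniformly in $\kappa$, and $O(1/N)$ for fixed $\kappa$. The same conclusion holds for any convex, monotone consumption curves with comparable slopes and consumption levels.

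Each consumer uses its assigned phase in both the dither and the demodulator. The amplitude, the frequency, the averaged dynamics and the equilibria are therefore those of [1]. The choice of phases does require the response curves, for example from the offline reference systems that [1] proposes to use.

## V. CONCLUSIONS

We have determined, up to constant factors, the smallest worst-case steady-state ripple for dithers that are fixed on price bands. Phases alone achieve the optimal peak, and no admissible waveform improves its order. To first order in the amplitude, $m$ sinusoidal frequencies reduce the optimal RMS value by a factor of order $\sqrt{\min\{m,L\}}$.

The bounds concern steady states of the averaged system and do not cover transients. The lower bounds use specially designed strongly convex discomfort costs, and they do not apply to dithers that are retuned continuously with the price. The upper bounds do not supply a model-free or efficient procedure for finding the phases. Such a procedure, and a version of Theorem 3 at finite amplitude, remain open.

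## REFERENCES

[1] K. Ma, G. Hu, and C. J. Spanos, "Resource allocation with unknown constraints: An extremum seeking control approach and applications to demand response," manuscript submitted to *IEEE Trans. Control Syst. Technol.*

[2] M. Krstić and H.-H. Wang, "Stability of extremum seeking feedback for general nonlinear dynamic systems," *Automatica*, vol. 36, no. 4, pp. 595–601, 2000.

[3] Y. Tan, D. Nešić, and I. Mareels, "On non-local stability properties of extremum seeking control," *Automatica*, vol. 42, no. 6, pp. 889–903, 2006.

[4] R. Jin, Y. Tang, and J. Song, "Zeroth-order feedback-based optimization for distributed demand response," arXiv:2311.00372, 2023.

[5] M. Haring, S. Fossøy, T. L. Silva, and A. Pavlov, "Nondisturbing extremum seeking control for multiagent industrial systems," *IEEE Trans. Autom. Control*, vol. 68, no. 3, pp. 1492–1507, 2023.

[6] N. Bansal and A. Nikolov, "Discrepancy theory: An algorithmic and geometric perspective," arXiv:2608.00140, 2026.

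[7] F. Eisenbrand, D. Pálvölgyi, and T. Rothvoß, "Bin packing via discrepancy of permutations," arXiv:1007.2170, 2010.

[8] G. Bohus, "On the discrepancy of 3 permutations," *Random Struct. Algorithms*, vol. 1, no. 2, 1990.

[9] A. Newman and A. Nikolov, "A counterexample to Beck's conjecture on the discrepancy of three permutations," arXiv:1104.2922, 2011.

[10] C. Franks, "A simplified disproof of Beck's three permutations conjecture and an application to root-mean-squared discrepancy," arXiv:1811.01102, 2018.

[11] N. Guillen and V. A. Kobzar, "The Komlós conjecture for complex discrepancy," arXiv:2609.15071, 2026.

[12] E. D. Gluskin, "Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces," *Math. USSR-Sb.*, vol. 64, 1989.

[13] A. Giannopoulos, "On some vector balancing problems," *Studia Math.*, vol. 122, 1997.

[14] J. Spencer, A. Srinivasan, and P. Tetali, "The discrepancy of permutation families," manuscript, 2001.

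[15] L. Lovász, J. Spencer, and K. Vesztergombi, "Discrepancy of set-systems and matrices," *European J. Combin.*, vol. 7, 1986.

[16] D. Kunisky, "The discrepancy of unsatisfiable matrices and a lower bound for the Komlós conjecture constant," *SIAM J. Discrete Math.*, vol. 37, 2023.

[17] L. Li and A. Nikolov, "On the gap between hereditary discrepancy and the determinant lower bound," *SIAM J. Discrete Math.*, vol. 38, 2024.

[18] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, vol. 62, 1967.
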